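\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\Rm}{\overline{R}^*}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

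\title{A short proof that explained variation cannot be estimated\\ under unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proportion of explained variation $\eta$ in a Gaussian linear model with $n$ observations and $p$ covariates whose covariance matrix is unknown but has bounded condition number. Verzelen and Gassiat proved that $\eta$ cannot be consistently estimated when $p\gg n^{1+\varsigma}$ for some $\varsigma>0$. We give a short proof of their theorem. The two hypotheses share the same distribution of the design, and their parameters are read off one partial fraction expansion. The argument gives every lower bound below the trivial upper bound $1/4$. For a fixed bound on the spectrum, it gives the exact limit of the minimax risk between consecutive critical powers of $n$.
\end{abstract}

\section{Introduction}

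\subsection{Motivations}

Suppose that we observe $(Y,\bX)$ with
\begin{equation}\label{eq:model}
Y=\bX\beta+\epsilon ,
\end{equation}
where the rows of $\bX\in\R^{n\times p}$ are independent $\cN(0,\bSigma)$ vectors and $\epsilon\sim\cN(0,\sigma^2\bI_n)$ is independent of $\bX$. The target is the proportion of explained variation, called heritability in genetics,
\[
\eta=\eta(\beta,\sigma,\bSigma):=\frac{\beta^T\bSigma\beta}{\beta^T\bSigma\beta+\sigma^2}.
\]
If $\bSigma$ is known, then $\eta$ can be consistently estimated for $p=o(n^2)$ with no assumption on $\beta$ \cite{D,VG}. In applications $\bSigma$ is seldom known. For $M>1$, write $\Xi[M]$ for the symmetric $p\times p$ matrices with spectrum in $[1/M,M]$, and set
\[
\Rm[p,M]:=\inf_{\widehat\eta}\ \sup_{\beta\in\R^p,\ \sigma>0,\ \bSigma\in\Xi[M]}\E_{\beta,\sigma,\bSigma}\big[(\widehat\eta-\eta)^2\big].
\]
The main result of Verzelen and Gassiat \cite[Theorem 4.5]{VG} provides a numerical constant $C>0$ and, for each $\varsigma>0$, a number $M(\varsigma)>1$, such that $\liminf\Rm[p,M(\varsigma)]\geq C$ whenever $n\to\infty$ and $n^{1+\varsigma}/p\to0$. Their proof is long. Our purpose is to give a short one.

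\subsection{Main results}

We prove this theorem with any constant $C<1/4$ (Theorem \ref{thm:main}). From \cite{VG} we keep the prior on finite-rank perturbations of the precision matrix, under which $Y$ is Gaussian given $\bX$. Three observations then remove the technical parts of their argument.

First, a direction may perturb $\bSigma$ without contributing to $\beta$. We can therefore use the \emph{same} random covariance matrix under both hypotheses, and the two laws of $\bX$ are equal. Second, no moment problem has to be solved. We write down the difference that we want between the two conditional covariances of $Y$ and expand it in partial fractions. The signs of the coefficients assign each direction to one of the hypotheses. Third, the directions are independent Gaussian vectors given $\bX$, so a mean and a variance suffice to show that they are almost orthonormal.

Table \ref{tab} compares the two proofs. The only results that we quote are Pinsker's inequality and the classical bound on the singular values of a matrix with independent standard normal entries. Both are also used in \cite{VG}.

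\begin{table}[ht]
\caption{The steps of the two proofs. Numbers in \cite{VG} refer to the arXiv version.}\label{tab}
\medskip\centering\small
\begin{tabular}{|p{2.8cm}||p{7cm}|p{4.8cm}|}
\hline
{\sc Step} & {\sc In \cite{VG}} & {\sc Here}\\ \hline\hline
Comparing the laws of $\bX$ & Second moment of a likelihood ratio, integrated over the orthogonal group (Lemmas 7.4, 7.7) & Not needed\\ \hline
Choosing the parameters & Truncated moment problem, Hankel matrices and a series expansion (Lemmas 7.2, 7.5) & One explicit identity (Lemma~\ref{lem:identity})\\ \hline
Concentration under the prior & Density bounds in polar coordinates and Gram--Schmidt perturbation (Lemmas 7.3, 7.6) & A mean and a variance (Lemma~\ref{lem:prior})\\ \hline
Spectrum of $\bX\bX^T$ & A deviation inequality for weighted Wishart matrices (Lemma 6.1) & Comparison with two standard Wishart matrices (Lemma~\ref{lem:tv})\\ \hline
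\end{tabular}
\end{table}

\subsection{Related work}

The closest work is \cite{VG}. The prior, the conditional normality of $Y$, and the comparison of the two conditional laws by Pinsker's inequality are all due to Verzelen and Gassiat. We prove again what we need from these ideas and invoke none of their lemmas.

Kong and Valiant \cite{KV} estimate the noise level for unknown $\bSigma$ by combining polynomial approximation with unbiased estimators of $\beta^T\bSigma^q\beta$, $q\geq2$. Their lower bounds for covariance matrices of bounded condition number \cite[Appendix D.2]{KV} follow the finite-rank scheme of \cite{VG}, and also go through an existence theorem for atomic measures with matching moments. We know of no other route to the theorem. More recently, Lu \cite{Lu} obtained the minimax rate for linear functionals of $\beta$ under the same spectral restriction when $p/n$ is bounded. The functional and the regime differ from ours, and we have not compared the two lower bound constructions.

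Building two hypotheses from the positive and negative parts of a signed measure is a standard device in functional estimation, as is its link with best polynomial approximation \cite{LNS,CL}. The use of Chebyshev polynomials in Section \ref{sec:discussion} parallels that of Wu and Yang \cite{WY} for support size estimation.

\subsection{Notations and Organization}

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the Frobenius and operator norms, and $\preceq$ is the positive semidefinite order. The total variation distance is $\|P-P'\|_{TV}=\sup_B|P(B)-P'(B)|$, and $\mathbb{K}$ is the Kullback--Leibler divergence. All limits are taken as $n\to\infty$, with $p$ depending on $n$.

Section \ref{sec:result} states the theorem and Section \ref{sec:discussion} gives two complements. The theorem is proved in Section \ref{sec:proof}. Section \ref{sec:proof2} concerns only the complements. The two quoted inequalities are stated in the appendix.

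\section{Impossibility results when $\bSigma$ is unknown}\label{sec:result}

\begin{thm}\label{thm:main}
Fix $C\in(0,1/4)$. For every $\varsigma>0$ there exists $M(\varsigma)>1$ such that, if $n^{1+\varsigma}/p\to0$, then
\[
\liminf\Rm[p,M(\varsigma)]\geq C .
\]
\end{thm}

\begin{rem}
Any one value of $C$ gives \cite[Theorem 4.5]{VG}. The estimator $\widehat\eta=1/2$ has risk at most $1/4$. Thus, for large $M$, ignoring the data is almost minimax.
\end{rem}

The theorem is a consequence of the following explicit bound.

\begin{prp}\label{prp:main}
Fix $M>1$, an integer $r\geq1$ and numbers $1\leq t_1<\dots<t_r<M^2$. Put
\begin{equation}\label{eq:c}
c_i:=\prod_{l\neq i}\frac{t_i}{t_i-t_l},\qquad i=1,\dots,r .
\end{equation}
If $n^{r+1}/p^r\to0$, then
\[
\liminf\Rm[p,M]\geq\Big(1+\sum_{i=1}^r|c_i|\Big)^{-2}.
\]
\end{prp}

Here is the idea of the proof. Under each hypothesis, $Y$ given $\bX$ is centered Gaussian with covariance $h(\bX\bX^T/p)$ for a rational function $h$. The noise variance is $h(0)$ and the variance of a response is close to $h(1)$, so that $\eta\approx1-h(0)/h(1)$. The data involve $h$ only at the $n$ eigenvalues of $\bX\bX^T/p$, which are within $O(\sqrt{n/p})$ of $1$. We choose two functions that differ at $0$ and whose difference has a zero of order $r$ at $1$. The divergence between the two conditional laws is then at most of order $n(n/p)^r$.

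\section{Discussion and extensions}\label{sec:discussion}

\subsection{Sparse parameters}

As noted in \cite{VG}, the lower bound persists over $k$-sparse vectors $\beta$ when $k\leq p$ and $n^{1+\varsigma}/k\to0$. Indeed, take the model in dimension $k$ and append $p-k$ independent standard normal covariates with zero coefficients. This preserves $\eta$ and the bounds on the spectrum, and the new columns carry no information.

\subsection{Fixed bound on the spectrum}

Proposition \ref{prp:main} applies to every $M>1$, and with the best choice of the $t_i$ it is sharp. Define
\[
\rho_r(M):=\Big[1+\cosh\Big((r-1)\log\frac{M+1}{M-1}\Big)\Big]^{-1}.
\]

\begin{prp}\label{prp:sharp}
Fix $M>1$ and an integer $r\geq1$, and assume that $p\geq n$.
\begin{enumerate}
\item[(i)] If $n^{r+1}/p^r\to0$, then $\liminf\Rm[p,M]\geq\rho_r(M)^2$.
\item[(ii)] If $p^{r-1}/n^r\to0$, then $\limsup\Rm[p,M]\leq\rho_r(M)^2$.
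\end{enumerate}
\end{prp}

For $r\geq2$ and $n^{1+1/r}\ll p\ll n^{1+1/(r-1)}$, the minimax risk therefore converges to $\rho_r(M)^2$. Part (i) also gives explicit constants in Theorem \ref{thm:main}. For $r=\lceil1/\varsigma\rceil$ and $M(\varsigma)=1+2/\varsigma$, the argument of $\cosh$ is at most $1$, so one may take $C=1/7<(1+\cosh1)^{-2}$.

\section{Proofs of the minimax lower bounds}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $r=\lceil1/\varsigma\rceil$, so that $n^{r+1}/p^r\leq(n^{1+\varsigma}/p)^r\to0$. Apply Proposition \ref{prp:main} with $t_i=i$ for $i<r$ and $t_r=M>r$. As $M\to\infty$, formula \eqref{eq:c} gives $c_r\to1$ and $c_i\to0$ for $i<r$. The lower bound thus tends to $1/4$, and it exceeds $C$ for some $M$ depending only on $r$ and $C$. \qed

\subsection{Proof of Proposition \ref{prp:main}}

\subsubsection{General arguments}

Replacing $(\bX,\beta,\bSigma)$ by $(\bX/\sqrt M,\sqrt M\beta,\bSigma/M)$ changes neither $Y$ nor $\eta$. Hence $\Rm[p,M]$ is also the minimax risk over the class
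\begin{equation}\label{eq:class}
M^{-2}\bI_p\preceq\bSigma\preceq\bI_p ,
\end{equation}
with which we work from now on. Since $n/p\to0$, we may assume that $r\leq n\leq p/2$. Put $a_i:=t_i-1\geq0$ and $\bA:=\diag(a_1,\dots,a_r)$. The coefficients $c_i$ come from the following identity.

\begin{lem}\label{lem:identity}
We have $\sum_ic_i=1$ and, for all $s\geq0$,
\begin{equation}\label{eq:identity}
1-\sum_{i=1}^r\frac{c_it_is}{1+a_is}=\prod_{i=1}^r\frac{1-s}{1+a_is}.
\end{equation}
\end{lem}

Draw $\bX\in\R^{n\times p}$ and $\bV=(v_1,\dots,v_r)\in\R^{p\times r}$ jointly, with density proportional to
\[
\exp\Big\{-\frac12\|\bX\|_F^2-\frac p2\sum_{i=1}^r\|v_i\|_2^2-\frac12\sum_{i=1}^ra_i\|\bX v_i\|_2^2\Big\}.
\]
This function is integrable because the $a_i$ are nonnegative. (The marginal law of $\bV$ is the prior $\pi_\alpha$ of \cite{VG}.) The exponent is quadratic in each of $\bX$ and $\bV$, so both conditional laws can be read off it.
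\begin{enumerate}
\item[(G1)] Given $\bV$, the rows of $\bX$ are independent $\cN(0,\bSigma_\bV)$, where $\bSigma_\bV:=(\bI_p+\bV\bA\bV^T)^{-1}\preceq\bI_p$.
\item[(G2)] Given $\bX$, the $v_i$ are independent $\cN(0,\bK_i)$, where $\bK_i:=(p\bI_p+a_i\bX^T\bX)^{-1}$.
\end{enumerate}
Fix $\delta>0$ and define the two hypotheses by
\begin{equation}\label{eq:hyp}
\beta_0:=\sum_{i=1}^r\sqrt{c_i^-t_i}\;v_i,\quad\sigma_0^2:=1+\delta,
\qquad\quad
\beta_1:=\sum_{i=1}^r\sqrt{c_i^+t_i}\;v_i,\quad\sigma_1^2:=\delta .
\end{equation}
Let $Y_j:=\bX\beta_j+\sigma_j\xi$ for $j=0,1$, where $\xi\sim\cN(0,\bI_n)$ is independent of $(\bX,\bV)$. By (G1), given $\bV$, the pair $(Y_j,\bX)$ follows model \eqref{eq:model} with parameters $(\beta_j,\sigma_j,\bSigma_\bV)$. Call $\bP_j$ its unconditional law. With $w:=\sum_ic_i^-$, Lemma \ref{lem:identity} gives $\sum_ic_i^+=1+w$. Set
\[
\eta_0:=\frac{w}{1+w+\delta},\qquad\eta_1:=\frac{1+w}{1+w+\delta}.
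\]

\begin{lem}\label{lem:prior}
The matrix $\bSigma_\bV$ satisfies \eqref{eq:class} with probability tending to one. For $j=0,1$, $\eta(\beta_j,\sigma_j,\bSigma_\bV)$ converges to $\eta_j$ in probability.
\end{lem}

\begin{lem}\label{lem:tv}
We have $\displaystyle\|\bP_0-\bP_1\|_{TV}\leq2e^{-n/2}+\frac{15^r}{2\delta}\Big(\frac{n^{r+1}}{p^r}\Big)^{1/2}$.
\end{lem}

We conclude by Le Cam's argument. Take any estimator $\widehat\eta$, with values in $[0,1]$ without loss of generality, and let $R$ be its maximal risk over \eqref{eq:class}. Write $\widehat\eta_j:=\widehat\eta(Y_j,\bX)$. Conditioning on $\bV$, and using that the loss is at most $1$ and is $2$-Lipschitz in $\eta\in[0,1]$, we get
\[
\E(\widehat\eta_j-\eta_j)^2\leq R+\P\big[\bSigma_\bV\text{ violates \eqref{eq:class}}\big]+2\,\E\big|\eta(\beta_j,\sigma_j,\bSigma_\bV)-\eta_j\big|=R+o(1)
\]
by Lemma \ref{lem:prior}. Also, $\E(\widehat\eta_0-\eta_1)^2\leq\E(\widehat\eta_1-\eta_1)^2+\|\bP_0-\bP_1\|_{TV}$. By Lemma \ref{lem:tv}, it follows that
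\[
\tfrac12(\eta_1-\eta_0)^2\leq\E(\widehat\eta_0-\eta_0)^2+\E(\widehat\eta_0-\eta_1)^2\leq2R+o(1),
\]
where $o(1)$ does not depend on $\widehat\eta$. Hence $\liminf\Rm[p,M]\geq(2+2w+2\delta)^{-2}$. Since $\delta>0$ is arbitrary and $2+2w=1+\sum_i|c_i|$, the proposition follows. \qed

\subsubsection{The partial fraction expansion (Proof of Lemma \ref{lem:identity})}

The rational function $\prod_iu/(u+t_i)$ tends to $1$ at infinity. Its poles are simple, and its residue at $-t_i$ is $(-t_i)^r/\prod_{l\neq i}(t_l-t_i)=-c_it_i$. Therefore
\[
\prod_{i=1}^r\frac{u}{u+t_i}=1-\sum_{i=1}^r\frac{c_it_i}{u+t_i}.
\]
Taking $u=0$ gives $\sum_ic_i=1$. Taking $u=(1-s)/s$, so that $u+t_i=(1+a_is)/s$, gives \eqref{eq:identity} for $s>0$. At $s=0$, both sides of \eqref{eq:identity} equal $1$. \qed

\subsubsection{Control of the parameters (Proof of Lemma \ref{lem:prior})}

The eigenvalues of $\bK_i$ lie in $(0,1/p]$, and at least $p-n$ of them equal $1/p$. By (G2),
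\[
\E[v_i^Tv_l\,|\,\bX]=\mathbf 1_{i=l}\tr\bK_i,\qquad
\Var(v_i^Tv_l\,|\,\bX)=(1+\mathbf 1_{i=l})\tr(\bK_i\bK_l)\leq\frac2p,
\]
with $1-n/p\leq\tr\bK_i\leq1$. Thus $\E(v_i^Tv_l-\mathbf 1_{i=l})^2\leq2/p+(n/p)^2$, and the $r\times r$ matrix $\bQ:=\bV^T\bV$ converges to $\bI_r$ in probability. The first claim follows, because
\[
\|\bSigma_\bV^{-1}\|_{op}\leq1+a_r\|\bQ\|_{op}\longrightarrow t_r<M^2 .
\]
Next, $\bSigma_\bV^{-1}\bV=\bV(\bI_r+\bA\bQ)$, and $\bI_r+\bA\bQ$ is invertible since the eigenvalues of $\bA\bQ$ are nonnegative. Hence, in probability,
\[
\bV^T\bSigma_\bV\bV=\bQ(\bI_r+\bA\bQ)^{-1}\longrightarrow\diag(1/t_1,\dots,1/t_r).
\]
By \eqref{eq:hyp}, $\beta_0^T\bSigma_\bV\beta_0\to w$ and $\beta_1^T\bSigma_\bV\beta_1\to1+w$, which is the second claim. \qed

\subsubsection{Control of the total variation distance (Proof of Lemma \ref{lem:tv})}

Let $s_1,\dots,s_n$ be the eigenvalues of $\bS:=\bX\bX^T/p$. We have $\bX\bK_i\bX^T=\bS(\bI_n+a_i\bS)^{-1}$. By (G2), the law $\bP_j^{Y|\bX}$ of $Y_j$ given $\bX$ is therefore $\cN(0,h_j(\bS))$, where
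\[
h_0(s):=1+\delta+\sum_{i=1}^r\frac{c_i^-t_is}{1+a_is},\qquad
h_1(s):=\delta+\sum_{i=1}^r\frac{c_i^+t_is}{1+a_is}.
\]
For $s\geq0$, both functions are at least $\delta$, and $|h_0(s)-h_1(s)|\leq|1-s|^r$ by \eqref{eq:identity}. For $x,y>0$, the inequality $\log(x/y)\geq1-y/x$ gives
\[
\mathbb K\big(\cN(0,x);\cN(0,y)\big)=\frac12\Big(\frac xy-1-\log\frac xy\Big)\leq\frac{(x-y)^2}{2xy}.
\]
Both conditional laws are product measures in an orthonormal eigenbasis of $\bS$. So Pinsker's inequality (Lemma \ref{lem:pinsker}) yields
\begin{equation}\label{eq:cond}
\big\|\bP_0^{Y|\bX}-\bP_1^{Y|\bX}\big\|_{TV}^2\leq\frac1{4\delta^2}\sum_{m=1}^n(1-s_m)^{2r}.
\end{equation}

It remains to locate the $s_m$. Given $\bV$, the matrix $\bX\bX^T$ is distributed as $\bG\bLambda\bG^T$, where $\bG$ is an $n\times p$ standard Gaussian matrix and $\bLambda$ is the diagonal matrix of the eigenvalues of $\bSigma_\bV$ in decreasing order. These lie in $(0,1]$ and the first $p-r$ equal $1$. If $\bG_1$ consists of the first $p-r$ columns of $\bG$, then
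\[
\bG_1\bG_1^T\preceq\bG\bLambda\bG^T\preceq\bG\bG^T .
\]
Apply Lemma \ref{lem:DS} to $\bG_1$ and $\bG$ with $x=\sqrt n$, and note that $\sqrt{p-r}\geq\sqrt p-\sqrt n$. With probability at least $1-2e^{-n/2}$, we obtain $|\sqrt{s_m}-1|\leq3\sqrt{n/p}$ for all $m$, and hence $|s_m-1|\leq15\sqrt{n/p}$.

Finally, $\bX$ has the same law under $\bP_0$ and $\bP_1$, so that
\[
\|\bP_0-\bP_1\|_{TV}=\E\big\|\bP_0^{Y|\bX}-\bP_1^{Y|\bX}\big\|_{TV}.
\]
We bound the integrand using \eqref{eq:cond} on the event just described, and by $1$ elsewhere. \qed

\section{Proof of Proposition \ref{prp:sharp}}\label{sec:proof2}

Let $T_{r-1}$ be the Chebyshev polynomial of degree $r-1$. For $L>1$, define
\[
P_L(x):=T_{r-1}\Big(\frac{L^2+1-2L^2x}{L^2-1}\Big).
\]
Then $|P_L|\leq1$ on $[L^{-2},1]$, and there are points $1\geq\tau_1>\dots>\tau_r\geq L^{-2}$ with $P_L(\tau_i)=(-1)^{r-i}$. Since $\frac{L^2+1}{L^2-1}=\cosh\log\frac{L+1}{L-1}$, we also have $1+P_L(0)=1/\rho_r(L)$.

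\subsection{Lower bound}

Take $1<L<M$ and $t_i=1/\tau_i$. Then $c_i=\prod_{l\neq i}\tau_l/(\tau_l-\tau_i)$ is the value at $0$ of the $i$-th Lagrange polynomial for the nodes $\tau_1,\dots,\tau_r$, and its sign is $(-1)^{r-i}$. Hence
\[
\sum_i|c_i|=\sum_ic_iP_L(\tau_i)=P_L(0).
\]
Proposition \ref{prp:main} gives the bound $\rho_r(L)^2$. Letting $L$ increase to $M$ proves (i).

\subsection{Upper bound}

We use a sample-splitting version of the estimator of \cite{KV}. Work in the class \eqref{eq:class}, put $\rho:=\rho_r(M)$, and write $F(x):=1-\rho P_M(x)=\sum_{q=1}^rf_qx^{q-1}$. Take $r$ disjoint blocks $(Y^{(l)},\bX^{(l)})$ of $N=\lfloor n/r\rfloor$ observations, and set $g_l:=\bX^{(l)T}Y^{(l)}/N$ and $\widehat\bSigma_l:=\bX^{(l)T}\bX^{(l)}/N$. Define $z_1:=g_1$, $z_l:=\widehat\bSigma_lz_{l-1}$ for $l\geq2$, and
\[
\widehat\eta:=f_1+\frac{n}{\|Y\|_2^2}\sum_{q=2}^rf_q\,g_q^Tz_{q-1}.
\]
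This is invariant under rescaling of $Y$, so we may assume that $\beta^T\bSigma\beta+\sigma^2=1$. Then $\|Y\|_2^2\sim\chi^2(n)$, the vector $\E z_l=\bSigma^l\beta$ has norm at most $1$, and $\E[g_q^Tz_{q-1}]=\beta^T\bSigma^q\beta$.

A centered Gaussian pair $(U,W)$ satisfies $\Var(UW)\leq2\,\E U^2\,\E W^2$. For fixed vectors $u$ and $z$, this gives
\[
\Var(u^Tg_l)\leq2\|u\|_2^2/N,\qquad\Var(u^T\widehat\bSigma_lz)\leq2\|u\|_2^2\|z\|_2^2/N .
\]
Let $d_l:=\|\Cov(z_l)\|_{op}$, so that $d_1\leq2/N$ and $\E\|z_l\|_2^2\leq1+pd_l$. Conditioning on $z_l$ shows that both $d_{l+1}$ and $\Var(g_{l+1}^Tz_l)$ are at most $d_l+2(1+pd_l)/N$. As $p\geq n$, induction gives $\Var(g_q^Tz_{q-1})=O(p^{q-1}/n^q)$, which tends to $0$ for $q\leq r$. Uniformly in the parameters, $\widehat\eta$ therefore differs by $o_P(1)$ from
\[
f_1+\sum_{q=2}^rf_q\,\beta^T\bSigma^q\beta=\sigma^2F(0)+\beta^T\bSigma F(\bSigma)\beta .
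\]
Now $F(0)=\rho$ and $|F-1|\leq\rho$ on $[M^{-2},1]$. The last quantity is thus within $\rho\sigma^2+\rho\beta^T\bSigma\beta=\rho$ of $\eta=\beta^T\bSigma\beta$. After truncation to $[0,1]$, the estimator has maximal risk at most $\rho^2+o(1)$, which proves (ii). \qed

\appendix
\section{Auxiliary lemmas}

\begin{lem}[Pinsker's inequality, {\cite[Lemma 2.5]{T}}]\label{lem:pinsker}
Any two probability measures satisfy $\|P-P'\|_{TV}^2\leq\mathbb K(P;P')/2$.
\end{lem}

\begin{lem}[{\cite[Theorem II.13]{DS}}]\label{lem:DS}
Let $\bG$ be an $n\times d$ matrix with independent standard normal entries, where $d\geq n$. For $x>0$, each of the events
\[
\lambda_{\max}^{1/2}(\bG\bG^T)>\sqrt d+\sqrt n+x,\qquad
\lambda_{\min}^{1/2}(\bG\bG^T)<\sqrt d-\sqrt n-x
\]
has probability at most $e^{-x^2/2}$.
\end{lem}

\end{document}
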